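# A Square-Root Law for the Stability of Blind Deconvolution with Dominant End Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coprime signals can be recovered from their auto- and cross-correlations by a semidefinite program (SDP). Walk and Hassibi bounded its noise amplification in terms of the zero separation $\delta$ and the first and last coefficients. We determine the logarithmic asymptotics of the best such bound, for real or complex signals of equal length $n+1$. Let each of the four end coefficients carry at least a fraction $\theta/4$ of the energy, where $4^{-n}\le\theta\le\bar\theta$ for a fixed $\bar\theta<1$, and let $n\delta=o(\log(1/\theta))$. As $n\to\infty$, the worst-case stability constant is $\Lambda^{2+o(1)}$ for the best estimator and $\Lambda^{4+o(1)}$ for the SDP, judged by its worst minimizer. Here $\Lambda=(m/(n\delta))^m$ for an explicit integer $m$, and $m\sim\sqrt{n\log(1/\theta)}$ if $\log(1/\theta)=o(n)$. We also construct a signal on which the convex relaxation raises the stability constant of rank-one least squares to a power of at least $4-o(1)$.

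## I. Introduction

Identifying a signal and a channel from their convolution is a basic task in communication and imaging. It is ill-posed, because the zeros of a product can be divided between the factors in many ways. Knowing both autocorrelations removes this ambiguity for almost all inputs. After one input is reversed, the data are the auto- and cross-correlations of two signals, as in vectorial and polarimetric phase retrieval [4], [5]. An SDP recovers both signals up to a common phase if their $z$-transforms are coprime and their end coefficients are nonzero [2], [3].

Walk and Hassibi [1] proved that this program is stable over the reals. Take two signals of length $n+1$ whose zeros are $\delta$-separated, also after the zeros of one signal are reflected in the unit circle. If each end coefficient carries at least a fraction $\theta/4$ of the total energy, then [1, Thm. 3] bounds the ratio of error to noise by
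$$48(2n+2)^3\,\delta^{-3(n+1)^2}(4/\theta)^{7(n+1)/2}.\tag{1}$$
Their proof rests on a singular value of a Sylvester matrix. The conditioning of such matrices is studied in [7], and [8] gives sharp estimates for Bézout's identity at fixed degree, with constants that depend on the degree. Krahmer and Stöger [6] proved instability of a different convex program, for randomized blind deconvolution. We know of no published lower bound for the constant in [1].

This paper determines how far (1) can be improved. Let $4^{-n}\le\theta\le\bar\theta<1$ and $n\delta=o(\log(1/\theta))$. Theorems 1–3 show that, as $n\to\infty$, the stability constants of the best estimator and of the worst SDP minimizer are
$$C_{\rm opt}=\Big(\frac m{n\delta}\Big)^{(2+o(1))m},\qquad C_{\rm SDP}=\Big(\frac m{n\delta}\Big)^{(4+o(1))m}.\tag{2}$$
The integer $m$ is defined in Section II. The restriction on $\delta$ excludes only the largest possible order of separation, since every such pair of signals has $n\delta=O(\log(1/\theta))$.

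For fixed $\theta$, the correct exponent of $1/\delta$ for the SDP is therefore about $4\sqrt{n\log(1/\theta)}$, in place of $3n^2$. No estimator can do better than halve it. In particular, no polynomial bound holds in this range, even if the end coefficients carry 99% of the energy.

The square root comes from the theory of Schur [9] and Erdős–Turán [10], in which large end coefficients limit the size of a cluster of zeros. We show that the largest permitted cluster governs the stability, and that it can be planted in both signals at once.

### A. Notation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $N=2n+2$. We identify $\mathbf x=[\mathbf x_1,\mathbf x_2]\in\mathbb F^N$ with the column $x(z)=(x_1(z),x_2(z))^T$, where $x_i(z)=\sum_{k=0}^n x_{i,k}z^{n-k}$. We write $x\wedge y=x_1y_2-x_2y_1$.

Pointwise Euclidean and Frobenius norms are written $|\cdot|$, and norms of coefficient arrays $\|\cdot\|$. An unadorned $\int$ is the mean over the unit circle $\mathbb T$, so that $\|p\|^2=\int|p|^2$. For $p=\sum p_jz^j$ of degree $k$, put $p^-(z)=z^kp(1/z)$. Finally, $|p(z)|_*=|p(z)|/\max(1,|z|)^n$, which is at most $\sqrt N\|p\|$ if $\deg p\le n$. Zeros are counted with multiplicity.

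## II. Blind Deconvolution over a Class of Signals

The measurement map of [1] is the linear map with
$$\mathcal A(\mathbf x\mathbf y^*)(z)=x(z)y(z)^*,\qquad z\in\mathbb T.$$
The Fourier coefficients of $\mathcal A(\mathbf x\mathbf x^*)$ are the $4N-4$ correlations. Given $\mathbf b=\mathcal A(\mathbf x\mathbf x^*)+\mathbf w$, the SDP is
$$\min_{\mathbf Z\succeq0}\|\mathcal A(\mathbf Z)-\mathbf b\|.$$
*Rank-one least squares* is the same problem restricted to $\mathbf Z=\mathbf y\mathbf y^*$. A minimizer of either satisfies
$$\|\mathcal A(\mathbf Z-\mathbf x\mathbf x^*)\|\le2\|\mathbf w\|.\tag{3}$$

Let $\mathcal K$ be the set of nonzero $\mathbf x\in\mathbb F^N$ such that

- $|x_{i,0}|^2,\ |x_{i,n}|^2\ge\frac\theta4\|\mathbf x\|^2$ for $i=1,2$, and
- $|\alpha-\beta|\ge\delta$ and $|1/\bar\alpha-\beta|\ge\delta$ for all zeros $\alpha$ of $x_1$ and $\beta$ of $x_2$.

Let $C_{\rm SDP}$ be the least $C$ such that $\|\mathbf Z-\mathbf x\mathbf x^*\|\le C\|\mathbf w\|$ for all $\mathbf x\in\mathcal K$, all $\mathbf w$ and all SDP minimizers $\mathbf Z$. This is the quantity bounded in [1]. Let $C_{\rm opt}$ be the infimum of the corresponding constants over all estimators $\mathbf b\mapsto\mathbf Z$, including those that know $\mathcal K$.

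For $1\le k\le n$ define the decreasing, log-concave sequence
$$\theta_k=\prod_{j=0}^{k-1}\frac{n-j}{n+j},$$
and put
$$m=\max\{k\le n:\theta_k\ge\theta\},\qquad \ell=\frac mn,\qquad L=\log\frac1\theta,\qquad \Lambda=\Big(\frac\ell\delta\Big)^m.$$
For $4^{-n}\le\theta\le1$ we have
$$(m-1)\ell\le L\le6m\ell.\tag{4}$$
This follows from $2j/n\le\log\frac{n+j}{n-j}\le 2j/(n-j)$, using $L\le n\log4$ when $m\ge n/2$. The same estimates give $m\sim\sqrt{nL}$ if $L=o(n)$ and $L$ is bounded away from zero.

The meaning of $\theta_k$ is given by the next lemma. This extremal problem goes back to Schur [9], and Appendix A contains a proof.

**Lemma 1.** Let $1\le k\le n$.

(a) If $\deg p\le n$ and $(z-1)^k$ divides $p$, then $|p_0|^2+|p_n|^2\le\theta_k\|p\|^2$.

(b) There is a real polynomial $u=(1-z)^kf$ of degree $n$, without zeros in $|z|<1$, such that $u_0=1$, $|u_n|=k/n$ and $\|u\|^2=(1+k/n)/\theta_k$.

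Large end coefficients also limit the separation, as we prove in Appendix B.

**Proposition 1.** If $4^{-n}\le\theta\le1$ and $\mathcal K\ne\emptyset$, then $\delta\le80(L+4)/n$.

**Standing assumptions.** Fix $0<\varepsilon\le1/10$ and $\bar\theta<1$. In Sections III and IV and Appendix C we assume
$$n\ge n_0,\qquad 4^{-n}\le\theta\le\bar\theta,\qquad 0<\delta\le cL/n.\tag{5}$$
Implied constants depend only on $\varepsilon$ and $\bar\theta$. The constants $c>0$ and $n_0$ are chosen last, small and large enough in terms of $\varepsilon$ and $\bar\theta$.

By (4), $m\ell$ is bounded away from zero, $\sqrt n=O(m)$ and $\delta\le6c\ell^2$. Fixed powers of $n$ and $1/\theta$ are therefore $e^{O(m)}$, and every factor $e^{O(m)}$ below is at most $\Lambda^\varepsilon$.

## III. Stability Analysis

### A. Reduction to the Sylvester Matrix

By homogeneity, let $\mathbf x\in\mathcal K$ have $\|\mathbf x\|=1$. Define
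$$\sigma=\min\{\|x\wedge y\|:\ \mathbf y\in\mathbb C^N,\ \mathbf y\perp\mathbf x,\ \|\mathbf y\|=1\}.$$
Then $\sigma^2$ is the smallest positive eigenvalue of the dual certificate of [1]–[3]. The map $\mathbf y\mapsto x\wedge y$ has squared Frobenius norm $n+1$, so $\sigma\le1$.

**Lemma 2.** Let $\mathbf Z\succeq0$, $\mathbf H=\mathbf Z-\mathbf x\mathbf x^*$ and $E=\mathcal A(\mathbf H)$. Then $\|\mathbf H\|\le6\sqrt N\|E\|/\sigma^2$. If $\mathbf Z=\mathbf y\mathbf y^*$, then $\|\mathbf H\|\le\|E\|/\sigma$.

*Proof.* In the rank-one case, let $\mathbf y_\perp$ be the component of $\mathbf y$ orthogonal to $\mathbf x$. Then
$$\|\mathbf H\|^2=(\|\mathbf y\|^2-1)^2+2\|\mathbf y_\perp\|^2,\qquad |E|^2=(|y|^2-|x|^2)^2+2|x\wedge y|^2.\tag{6}$$
Integrating the second identity gives $\|E\|^2\ge\sigma^2\|\mathbf H\|^2$.

In general, write $\mathbf H=\lambda\mathbf x\mathbf x^*+\mathbf x\mathbf y^*+\mathbf y\mathbf x^*+\sum_j\mathbf v_j\mathbf v_j^*$ with $\mathbf y,\mathbf v_j\perp\mathbf x$, and put $t=\sum\|\mathbf v_j\|^2$. With the row $r=(-x_2,x_1)$ we have on $\mathbb T$
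$$\sum_j|x\wedge v_j|^2=rEr^*\le|x|^2|E|,\qquad rE=(x\wedge y)x^*+\sum_j(x\wedge v_j)v_j^*.$$
Since $|E|\le\sqrt N\|E\|$, the first relation gives $\sigma^2t\le\sqrt N\|E\|$. The two relations and Cauchy–Schwarz give, after division by $|x|$,
$$|x\wedge y|\le|E|+|E|^{1/2}\Big(\sum_j|v_j|^2\Big)^{1/2}.$$
Hence $\sigma\|\mathbf y\|\le2\sqrt N\|E\|/\sigma$. Also $|\lambda+t|=|\int\operatorname{tr}E|\le\sqrt2\|E\|$. Insert these bounds in $\|\mathbf H\|\le|\lambda|+\sqrt2\|\mathbf y\|+t$. ∎

We estimate $\sigma$ by integrating around the zeros of one polynomial, as in [8].

**Lemma 3.** Suppose that $|x_i(z)|_*\ge\mu_i>0$ whenever $z$ has distance at least $\delta/4$ from the zeros of $x_i$. Then $\sigma\ge\mu_1\mu_2N^{-3/2}$.

*Proof.* Letting $z\to\infty$ shows $\mu_i\le1$. Take a unit vector $\mathbf y\perp\mathbf x$, and put $g=x\wedge y$, $r_i=y_i/x_i$ and $M=\sqrt N\|g\|/(\mu_1\mu_2)$. At distance at least $\delta/4$ from all zeros, and at infinity,
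$$|r_1-r_2|=|g/(x_1x_2)|\le M.$$

Let $U$ be the $\delta/4$-neighborhood of the zeros of $x_1$. Its boundary has length at most $n\pi\delta/2$, and $r_2$ is analytic on its closure. If $z$ has distance at least $\delta/2$ from the zeros of $x_1$, then
$$|r_1(z)-r_1(\infty)|=\Big|\frac1{2\pi i}\oint_{\partial U}\frac{r_1(\zeta)-r_2(\zeta)}{z-\zeta}\,d\zeta\Big|\le nM.$$
The same holds with the indices exchanged.

Every $z\in\mathbb T$ has distance at least $\delta/2$ from the zeros of one $x_i$, and then $|y-r_ix|=|g/x_i|\le M$. Thus $|y-r_1(\infty)x|\le M+(n+1)M|x|$ on $\mathbb T$. Taking norms gives $1\le(n+2)M\le NM$. ∎

### B. Zero Clusters and Minimum Modulus

For $p$ of degree $n$, put $\Theta(p)=2|p_0p_n|/\|p\|^2$. Let $m_i$ be the largest $k\le n$ with $\theta_k\ge\Theta(x_i)$. Since $\|x_1\|^2\|x_2\|^2\le1/4$, we have $\Theta(x_1)\Theta(x_2)\ge\theta^2$. Log-concavity then gives
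$$m_1+m_2\le2m+1.\tag{7}$$

**Lemma 4.** There is $\kappa=\kappa(\varepsilon,\bar\theta)\in(0,1]$ such that every disc of radius $\kappa\ell$ contains at most $m_i+3\varepsilon m$ zeros of $x_i$. The same holds for $x_i^-$.

*Proof.* Let $p$ be $x_i$ or $x_i^-$, and let $k=m_i+1+\lceil\varepsilon m\rceil$. We may assume $k\le n$, since otherwise the claim is trivial. Suppose that $K$ zeros lie in a sector of half-angle $sk/n$, where $s<1/4$. After a rotation, the sector is centered on the positive axis.

Move all zeros radially to $\mathbb T$ and normalize, obtaining $\tilde p$ with $\|\tilde p\|=1$. Schur's observation [11, Lemma 3], namely $|z-\alpha|^2\ge|\alpha|\,\big|z-\alpha/|\alpha|\big|^2$ on $\mathbb T$, gives $\Theta(\tilde p)\ge\Theta(p)$.

Let $J=\lfloor n/k\rfloor\ge n/(2k)$ and
$$F(w)=\tilde p\big((1+w)^{1/J}\big)=\sum_jF_jw^j,\qquad |w|<1.$$
Then $|F|\le\sqrt N4^k$, and $F$ has at least $K$ zeros in $|w|\le s$. Dividing by their Blaschke factors shows $|F|\le\sqrt N4^k(2s)^K$ on that disc. By Cauchy's estimates,
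$$T(z)=\sum_{j<k}F_j(z^J-1)^j\qquad\text{satisfies}\qquad\|T\|\le\sqrt N\,16^k(2s)^{K-k}.$$

The polynomial $\tilde p-T$ has degree at most $n$ and a $k$-fold zero at $1$. Lemma 1(a) gives $\sqrt{\Theta(p)}\le\sqrt{\theta_k}+2\|T\|$. But $\theta_k\le\frac{n-1}{n+1}\Theta(p)$ and $\Theta(p)\ge\theta/2$. Hence $(2s)^{K-k}\ge e^{-O(m)}$, with a constant independent of $s$. For a small fixed $s$ we obtain $K\le k+\varepsilon m\le m_i+3\varepsilon m$.

By Jensen's formula, the zeros in the unit disc have a product of modulus at least $\sqrt\theta/2$. So for a small fixed $t$, at most $\varepsilon m$ of them lie in $|z|\le2t$. With $\kappa=st\varepsilon/2$, every disc of radius $\kappa\ell$ lies either in $|z|\le2t$ or in a sector as above. ∎

If $\|p\|\le1$ and $|p(0)|\ge\sqrt\theta/2$, then Jensen's formula and $\log^+t\le t^2/2$ give
$$\int\big|\log|p(r\,\cdot)|\big|\le2+L/2,\qquad0\le r\le1.\tag{8}$$
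The next lemma combines (8) with the classical minimum modulus argument. Its first step is an estimate on arcs in the spirit of [12].

**Lemma 5.** Let $\deg p\le n$, $\|p\|\le1$, $|p(0)|\ge\sqrt\theta/2$ and $0<\kappa\le1$. For $|z|\le1$,
$$|p(z)|\ge e^{-O(m/\kappa)}\prod_{p(\alpha)=0}\min\Big(1,\frac{|z-\alpha|}{\kappa\ell}\Big).$$

*Proof.* By (8) and (4), there is $z'$ with $|z'|=|z|$, $|z-z'|\le\ell$ and $\log|p(z')|\ge-\pi(2+L/2)/\ell\ge-O(m)$. The function
$$F(w)=\frac{p(z'+2\ell w)}{\sqrt N\,e^m}$$
is bounded by $1$ in the unit disc, and $|F(0)|\ge e^{-O(m)}$. Its zeros $w_j$ in that disc therefore satisfy $\sum(1-|w_j|)=O(m)$.

Factor out their Blaschke product and evaluate at $w=(z-z')/(2\ell)$. Since $|w|\le1/2$, Harnack's inequality bounds the zero-free factor below by $e^{-O(m)}$. With $\alpha_j=z'+2\ell w_j$, each Blaschke factor satisfies
$$\frac{|1-\bar w_jw|}{|w-w_j|}\le1+\frac{2(1-|w_j|)}{|w-w_j|}\le\max\Big(1,\frac{\kappa\ell}{|z-\alpha_j|}\Big)e^{4(1-|w_j|)/\kappa}.$$
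Multiplying these estimates proves the claim. ∎

### C. Universal Stability Bound

**Theorem 1.** Under (5), over $\mathbb R$ and over $\mathbb C$,
$$C_{\rm opt}\le\Lambda^{2+8\varepsilon},\qquad C_{\rm SDP}\le\Lambda^{4+15\varepsilon}.$$
The first bound holds for rank-one least squares. Neither bound uses the condition on the reflected zeros $1/\bar\alpha$.

*Proof.* Let $z$ have distance at least $\delta/4$ from the zeros of $x_i$. We claim that
$$|x_i(z)|_*\ge e^{-O(m)}(\delta/\ell)^{m_i+3\varepsilon m}.\tag{9}$$
For $|z|\le1$ this follows from Lemmas 4 and 5. For $|z|>1$, apply them to $x_i^-$ at $1/z$. Every zero $\alpha$ of $x_i$ satisfies
$$\Big|\frac1z-\frac1\alpha\Big|\ge\frac{|z-\alpha|}{|\alpha|(|\alpha|+|z-\alpha|)}\ge\frac{\delta}{8\max(1,|\alpha|)^2},$$
and Jensen's formula gives $\prod_\alpha\max(1,|\alpha|)\le2/\sqrt\theta=e^{O(m)}$. This proves (9).

Lemma 3 and (7) now give $\sigma\ge e^{-O(m)}\Lambda^{-2-7\varepsilon}$. Apply Lemma 2 and (3). ∎

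## IV. Lower Bounds in the Real Case

All signals and noise vectors in this section are real, so the lower bounds hold over both fields.

### A. Planting a Cluster

Put $d=2\delta$, $h=\varepsilon\ell/16$, $\rho_1=1+10\delta$ and $\rho_2=1+20\delta$. By (5) we may assume $100\delta\le h$ and $8d\le h^2$.

**Lemma 6.** Let $a\in\{1,1-h\}$ and $m/2\le k\le(1-\varepsilon)m$. Let $A_1=(z-a)^k$. Let $A_2$ be real and monic of degree $k$, with all zeros at distance $d$ from $a$, and on $\mathbb T$ if $a=1$. Then there are real polynomials $q_1,q_2$ of degree $n-k$ such that
$$x_i=A_iq_i\qquad\text{and}\qquad\tilde x_i=A_i^-q_i$$
define interior points $\mathbf x,\tilde{\mathbf x}$ of $\mathcal K$, with $\|x_i\|^2=\|\tilde x_i\|^2=1/2$.

*Proof.* *The cofactor.* Take $u=(1-z)^kf$ from Lemma 1(b), and put $g(z)=f(az)$. Then $B=g^-/g$ is a Blaschke product with $|B(0)|\le k/n\le1-\varepsilon$. For either sign,
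$$q=\frac{g^-\pm g}{1\pm B(0)}\tag{10}$$
is real and monic, has no zeros in $|z|<1$, and satisfies $q^-=\pm q$. So all its zeros lie on $\mathbb T$.

On $\mathbb T$ we have $|z-a|^k|g^-|=|z-a|^k|g|=|u(az)|$. By the parallelogram law, the two squared norms $\|(z-a)^k(g^-\pm g)\|^2$ sum to at most $4\|u\|^2$. The two squared denominators in (10) sum to at least $2$. We can therefore choose the sign so that
$$p=(z-a)^kq\qquad\text{has}\qquad\|p\|^2\le2\|u\|^2\le2/\theta_{k+1}.$$
Set $q_i(z)=\gamma_i\rho_i^{n-k}q(z/\rho_i)$, where $\gamma_i>0$ makes $\|x_i\|^2=1/2$. Since $|A_i^-|=|A_i|$ on $\mathbb T$, also $\|\tilde x_i\|^2=1/2$.

*End coefficients.* The zeros of $\hat A_i(z)=\rho_i^{-k}A_i(\rho_iz)$ lie within $22\delta$ of $a$, and
$$x_i(z)=\gamma_i\rho_i^n(\hat A_iq)(z/\rho_i).\tag{11}$$
Where $|z-a|\ge\ell/40$, we have $|\hat A_iq|\le e^{880n\delta}|p|$. Where $|z-a|\le\ell/40$, the maximum principle for $q$ on $|z-a|\le\ell$ gives
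$$|\hat A_iq|\le(\ell/20)^k\ell^{-k}\sqrt N\,e^m\|p\|=o(1)\|p\|,$$
because $k\ge m/2$. Hence $\gamma_i^2\ge\frac14\theta_{k+1}e^{-O(n\delta)-o(1)}$.

Next, $\theta_{k+1}\ge\theta_me^{(m-k-1)\ell}\ge\theta e^{\varepsilon m\ell-\ell}$, and $1\ge|A_i(0)|^2\ge e^{-4mh}=e^{-\varepsilon m\ell/4}$. By (5), the terms $\ell$, $O(n\delta)$ and $o(1)$ sum to at most $\varepsilon m\ell/4$. Thus $\gamma_i^2|A_i(0)|^2>\theta/4$. Each end coefficient of $x_i$ and $\tilde x_i$ has modulus at least $\gamma_i|A_i(0)|$.

*Separation.* The zeros of $q_i$ have modulus $\rho_i$. The zeros of $A_i$ and their reflections lie either on $\mathbb T$ or at distance at least $h/2$ from it. Comparing moduli, every distance in the definition of $\mathcal K$ that involves a zero of $q_1$ or $q_2$ is at least $5\delta$. The remaining distances are at least $d$, since inversion does not decrease distances in the closed unit disc. All inequalities defining $\mathcal K$ are therefore strict. ∎

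### B. Arbitrary Estimators

The perturbation in the next proof solves a Bézout identity for two pure powers, as in [7, Ex. 2.14]. We choose it so that the autocorrelations do not change to first order.

**Theorem 2.** Under (5), $C_{\rm opt}\ge\Lambda^{2-4\varepsilon}$.

*Proof.* Let $k=2\nu$ be the largest even integer not exceeding $(1-\varepsilon)m$, and put $w=(z-1)^2/z$. Apply Lemma 6 with $a=1$,
$$A_1=z^\nu w^\nu,\qquad A_2=z^\nu(w+d^2)^\nu.$$

Let $U_1(w)$ be the Taylor polynomial of degree $\nu-1$ of $\beta(w+d^2)^{-\nu}$ at $0$, with $\beta$ chosen to make it monic. Then $|\beta|=d^{2k-2}/\binom{2\nu-2}{\nu-1}$, and
$$U_1(w)(w+d^2)^\nu-U_2(w)w^\nu=\beta$$
for a real monic $U_2$ of degree $\nu-1$. Define the real polynomials
$$y_i=z^\nu(z-1/z)\,U_i(w)\,q_i.$$
They have the same degree and leading coefficient as $x_i$. Hence $\mathbf H=\mathbf x\mathbf y^T+\mathbf y\mathbf x^T$ satisfies $\|\mathbf H\|\ge\|\mathbf y\|\ge\sqrt\theta/2$.

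On $\mathbb T$, $w$ is real and $z-1/z$ is imaginary. The diagonal of $\mathcal A(\mathbf H)$ therefore vanishes, and its upper right entry is $\beta(z-1/z)q_1\bar q_2$.

If $|z|\le1+\ell$ and $|z-1|\ge\ell$, then $|q_i|=|x_i/A_i|\le\sqrt Ne^m(2/\ell)^k$. By the maximum principle this bound holds on all of $\mathbb T$. Thus
$$\|\mathcal A(\mathbf H)\|\le e^{O(m)}(\delta/\ell)^{2k-2}\le e^{O(m)}\Lambda^{-2+3\varepsilon}.$$

For small $t>0$, both $\mathbf x\pm t\mathbf y$ lie in $\mathcal K$, and their lifts differ by $2t\mathbf H$. The midpoint of their measurements is an observation of either signal with noise of norm $t\|\mathcal A(\mathbf H)\|$. Any estimate made from it has error at least $t\|\mathbf H\|$ for one of them. So $C_{\rm opt}\ge\|\mathbf H\|/\|\mathcal A(\mathbf H)\|$. ∎

### C. Breakdown of the SDP

The SDP fails under a very simple noise, a white floor $\eta I$ added to the spectrum. This noise changes only the two autocorrelations at lag zero.

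We use the matrix Fejér–Riesz theorem [13]. It states that a matrix trigonometric polynomial of degree at most $n$ that is positive definite on $\mathbb T$ equals $FF^*$ there, for a matrix polynomial $F$ of degree at most $n$ that is invertible on $|z|\le1$.

**Theorem 3.** There is $\tau=\tau(\varepsilon,\bar\theta)>0$ such that, under (5), some real unit vector $\mathbf x\in\mathcal K$ has both of the following properties.

(a) For a noise with $\|\mathbf w\|\le\Lambda^{-4+13\varepsilon}$, the SDP has a real minimizer $\mathbf Z$ with zero residual and $\|\mathbf Z-\mathbf x\mathbf x^T\|\ge\tau\theta$. In particular, $C_{\rm SDP}\ge\Lambda^{4-14\varepsilon}$.

(b) For every noise $\mathbf w$, rank-one least squares has error at most $\Lambda^{1+5\varepsilon}\|\mathbf w\|$.

*Proof.* Let $\nu=\lceil1/\varepsilon\rceil$, $j=\lfloor(1-\varepsilon)m/\nu\rfloor$ and $k=\nu j$. Apply Lemma 6 with $a=1-h$, $s=z-a$ and
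$$A_1=s^k,\qquad A_2=(s^j-d^j)^\nu.$$
Part (b) is proved in Appendix C. For (a), take the observation $xx^*+\eta I$ with
$$\eta=N4^k(d/h)^{4k-4j}.$$
Since $k-j\ge(1-3\varepsilon)m$, the noise has norm $\sqrt2\,\eta\le\Lambda^{-4+13\varepsilon}$.

Factor $xx^*+\eta I=FF^*$ as above, and let $\mathbf f_1,\mathbf f_2\in\mathbb C^N$ be the columns of $F$. The data are real, so $\mathbf Z=\operatorname{Re}(\mathbf f_1\mathbf f_1^*+\mathbf f_2\mathbf f_2^*)\succeq0$ fits them exactly. Its diagonal entry at the position of $x_1(0)$ is $R^2$, where $R=|(1,0)F(0)|$. We show that $R$ exceeds $|x_1(0)|$ by a fixed factor.

Put $\phi=(1,0)F(0)F^{-1}$ and $G=\phi x$. Both are analytic on the closed unit disc, and
$$G(0)=x_1(0),\qquad |G|^2+\eta|\phi|^2=R^2\ \text{ on }\mathbb T.$$
On $\mathbb T$ we also have $|q_2|\le\sqrt N(2/h)^k$. Let $G_r$ and $\psi_r$ be the Taylor coefficients at $a$ of $G$ and of $\psi=\phi_2q_2$. The maximum principle and Cauchy's estimates give
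$$|G_r|\le Rh^{-r},\qquad|\psi_r|\le Rh^{-k-r}(h/d)^{2k-2j}.$$

Since $G=\phi_1q_1s^k+\psi A_2$, the series $G/A_2$ and $\psi$ agree below order $k$. For $0\le r<j$, comparing coefficients of $s^{r+k-j}$ gives
$$\sum_{i=0}^{\nu-1}\binom{2\nu-2-i}{\nu-1}d^{ij}G_{r+ij}=(-1)^\nu d^{2k-j}\psi_{r+k-j}.$$
The first binomial coefficient is the largest. Therefore
$$|G_r|\le Rh^{-r}\Big((d/h)^j+\sum_{i\ge1}(d/h)^{ij}\Big)\le3Rh^{-r}(d/h)^j.$$

On the unit disc, $T=\sum_{r<j}G_rs^r$ consequently satisfies $|T|\le3R(2d/h^2)^j\le3R\,4^{-j}$. The function $G-T$ has a $j$-fold zero at $a$, so Schwarz's lemma gives
$$|x_1(0)|\le R(a^j+6\cdot4^{-j})\le Re^{-hj}(1+6\cdot2^{-j})\le Re^{-hj/2}.$$
The last step holds because $hj$ is bounded away from zero while $j\to\infty$. Thus $R^2-x_1(0)^2\ge(e^{hj}-1)\theta/4\ge\tau\theta$. ∎

*Remark.* For fixed $\theta$, the error in (a) is bounded away from zero. The minimizer is not unique, since $\mathbf x\mathbf x^T+\eta\mathbf I/(n+1)$ also fits the data. However, the exponent $4$ persists for the minimizer $\mathbf Z_c$ of maximal determinant, the analytic center. Its optimality gives $\operatorname{tr}(\mathbf Z_c^{-1}\mathbf Z)\le N$, so $\mathbf Z\preceq N\mathbf Z_c$. If $t$ is the trace of $\mathbf Z$ on $\mathbf x^\perp$, then $\operatorname{tr}\mathbf Z=1+2\eta$ implies $\tau^2\theta^2\le2t+4\eta^2$. The error of $\mathbf Z_c$ is therefore at least $tN^{-3/2}\ge e^{-O(m)}$.

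### D. Exactly Known Autocorrelations

Theorem 2 uses two nearby signals. At a higher noise level, two distant signals become indistinguishable, even if the autocorrelations are free of noise.

**Theorem 4.** Under (5), there are real unit vectors $\mathbf x,\tilde{\mathbf x}\in\mathcal K$ with identical autocorrelations, whose cross-correlations differ in norm by at most $\Lambda^{-1+3\varepsilon}$, and with $\|\mathbf x\mathbf x^T-\tilde{\mathbf x}\tilde{\mathbf x}^T\|\ge\tau\theta$ for some $\tau=\tau(\varepsilon,\bar\theta)>0$.

*Proof.* Apply Lemma 6 with $a=1-h$, $k=\lfloor(1-\varepsilon)m\rfloor$ and $A_2=A_1-d^k$. On $\mathbb T$ we have $A_i^-=z^k\bar A_i$. Hence $|\tilde x_i|=|x_i|$ and
$$x_1\bar x_2-\tilde x_1\bar{\tilde x}_2=d^k(\bar A_1-A_1)q_1\bar q_2.$$
This has norm at most $2\sqrt N(2d/h)^k\le\Lambda^{-1+3\varepsilon}$. Finally, $\tilde x_1(0)^2-x_1(0)^2=(a^{-2k}-1)x_1(0)^2\ge(e^{2hk}-1)\theta/4$. ∎

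## V. Conclusion

For signals of equal length in the range (5), the end coefficients fix the largest size $m$ of a zero cluster, and this size governs the worst-case stability. The bound of [1] can be lowered to $\Lambda^{4+o(1)}$, also over the complex numbers, and no further. Another estimator can lower it to $\Lambda^{2+o(1)}$, and no further.

These results concern adversarial noise and the leading term of $\log C$. They leave open the sharp exponents for unequal lengths and for $\delta$ near its largest possible value. They also leave open the effect of other rules for choosing among SDP minimizers.

## Appendix A. Schur's Extremal Problem

*Proof of Lemma 1.* Put
$$R(t)=\binom{t+k-1}{k-1}\binom{n-t}{k}\Big/\binom nk,\qquad f(z)=\sum_{j=0}^{n-k}R(j)z^j,\qquad u=(1-z)^kf.$$
Then $u_0=1$ and $u_n=(-1)^kk/n$.

The polynomial $R$ has degree $2k-1$ and vanishes at $1-k,\dots,-1$ and at $n-k+1,\dots,n$. Let $Q$ be its $k$th backward difference, which has degree less than $k$. Then $u_j=Q(j)$ for $1\le j\le n$, and $u_0=Q(0)+\beta$, where
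$$\beta=(-1)^{k-1}R(-k)=\binom{n+k}k\Big/\binom nk=\frac{1+k/n}{\theta_k}.$$

If $(z-1)^k$ divides $p$, then $\sum_jp_jQ(j)=0$. Hence $\langle p,u\rangle=\beta p_0$ and, by reversal, $\langle p,u^-\rangle=\beta p_n$. In particular $\|u\|^2=\beta$ and $|\langle u,u^-\rangle|=\beta k/n$. The Gram matrix of $u/\beta$ and $u^-/\beta$ has largest eigenvalue $\theta_k$, which proves (a).

If $u(\alpha)=0$ with $|\alpha|<1$, then $p=u\cdot(1-\bar\alpha z)/(z-\alpha)$ has $\|p\|=\|u\|$ and $|p_0|>1$. This contradicts $\beta|p_0|\le\|p\|\|u\|=\beta$, and (b) follows. ∎

## Appendix B. The Largest Possible Zero Separation

*Proof of Proposition 1.* Let $\mathbf x\in\mathcal K$ have unit norm, and put $K=2+L/2$ and $r=20K/n$. The zeros of $x_i$ have a product of modulus at most $2/\sqrt\theta\le4^n$. So each $x_i$ has a zero in $|z|\le4$, and $\delta\le8$. This settles the case $r>1$.

Let $r\le1$. By (8) for $x_i$ and $x_i^-$, the function $v_i=\log|x_i|_*$ has mean absolute value at most $K$ on every circle about the origin. For $\zeta\in\mathbb T$, let $D_i(\zeta)$ be the mean of $v_i$ over $|z-\zeta|=r$, minus $v_i(\zeta)$. Fubini's theorem gives $\int|D_i|\le2K$, so some $\zeta$ has $|D_1|+|D_2|\le4K$.

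The mean of $n\log^+|z|$ over the same circle is at least $nr\log2/\pi>4K$. Thus, for both $i$, the mean of $\log|x_i|$ exceeds its value at the center. By Jensen's formula both polynomials vanish somewhere in $|z-\zeta|<r$, and $\delta\le2r$. ∎

## Appendix C. Stability of Rank-One Least Squares

We use the spherical form of Spijker's lemma [14]: if $r$ is rational of degree at most $n$, then the integral of $|r'|/(1+|r|^2)$ along any circle or line is at most $\pi n$.

**Lemma 7.** Let $\mathbf x\in\mathcal K$ have unit norm, and put $\mu=\inf_{z\ne0}|x(z)|_*\,|x(1/\bar z)|_*$. For $\mathbf H=\mathbf y\mathbf y^*-\mathbf x\mathbf x^*$ and $E=\mathcal A(\mathbf H)$, we have $\|\mathbf H\|=O(N^{3/2}\|E\|/\mu)$.

*Proof.* Put $s=\sqrt N\|E\|/\mu$. Since $\mu\le1$, we have $\big|\|\mathbf y\|^2-1\big|\le\sqrt2\|E\|\le\sqrt2s$. If $s>1/(20n)$, then $\|\mathbf H\|\le2+\sqrt2s=O(ns)$. So assume $s\le1/(20n)$.

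Off the circle, $E(z)=y(z)y(1/\bar z)^*-x(z)x(1/\bar z)^*$ and $|E(z)|\le\sqrt N\|E\|\max(|z|,1/|z|)^n$. Projecting onto $y(z)^\perp$ shows that the angle between $x(z)$ and $y(z)$ has sine at most $s$.

The function $v=x^*y/|x|^2$ is smooth on the Riemann sphere. With $r=x_1/x_2$ it satisfies
$$|y-vx|\le2s|v||x|,\qquad|\bar\partial v|=\frac{|(x')^*(y-vx)|}{|x|^2}\le2s|v|\frac{|r'|}{1+|r|^2}.$$
The Cauchy–Pompeiu formula, integrated along lines through $z$, gives $|v(z)-v(\infty)|\le2\pi ns\sup|v|$. With $\lambda=v(\infty)$ we obtain $\sup|v|\le\frac32|\lambda|$ and $\|\mathbf y-\lambda\mathbf x\|\le13ns|\lambda|$. Hence $|\lambda|\le3\|\mathbf y\|=O(1)$, and (6) gives $\|\mathbf H\|=O(ns)$. ∎

*Proof of Theorem 3(b).* The signal has $\|x_i\|^2=1/2$, so $m_i\le m$. Every point has distance at least $\delta/4$ from the zeros of one $x_i$, so (9) gives $|x(z)|_*\ge e^{-O(m)}\Lambda^{-1-3\varepsilon}$ everywhere. We show that a much better bound holds for $|z|\ge1$.

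Use $u$, $B$, $q$ and $p$ from the proof of Lemma 6, and let $|w|\le1$. The point $aw$ has distance at least $h$ from the zeros of $u$. Lemma 5, applied to $u/\|u\|$ with $\kappa=\varepsilon/16$, gives $|u(aw)|\ge e^{-O(m)}$. The Schwarz–Pick lemma gives $1-|B(w)|\ge\varepsilon(1-|w|)/2$. By (10),
$$|1-aw|^k|q(w)|\ge e^{-O(m)}(1-|w|).$$
For $|\zeta|\ge1$, the left side at $w=1/\zeta$ equals $|p(\zeta)|_*$. For $1-h/2\le|\zeta|\le1$, take $w=\zeta$ and use $|1-a\zeta|\le5|\zeta-a|$. In both cases, $|p(\zeta)|_*\ge e^{-O(m)}\delta$ if $\zeta$ has distance at least $4\delta$ from $\mathbb T$.

Given $|z|\ge1$, choose $i$ with $\big||z|-\rho_i\big|\ge5\delta$. Then $\zeta=z/\rho_i$ is such a point, and $|\hat A_i(\zeta)|\ge2^{-k}|\zeta-a|^k$. By (11) and $\gamma_i\ge\sqrt\theta/2$, we get $|x(z)|_*\ge e^{-O(m)}\delta$.

Since $\delta=\ell\Lambda^{-1/m}$, the two bounds give $\mu\ge e^{-O(m)}\Lambda^{-1-4\varepsilon}$. Lemma 7 and (3) complete the proof. ∎
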